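# SHAREFL: LIMITS OF PROXY MODEL DISTRIBUTION UNDER LIST RECOVERY FOR SMOOTH, STRONGLY CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proxy Model Distribution (PMD) hides a federated model from the clients who train it by sending them degraded copies. We ask how accurate the server can be under any such scheme. We consider $N$ clients with highly smooth, strongly convex objectives on $\mathbb R^d$ that contain private Gaussian linear terms. We require that no $t<N$ clients can reliably list $e^{\gamma d}$ models, one of which is within a small distance $\rho$ of the optimum. With $T$ rounds of gradient queries and $\log(1/\rho)\lesssim T\lesssim d/\log(1/\rho)$, the server's minimax distance to the optimum has order
$$\sigma/\sqrt T+\zeta\rho+\rho^{\lceil N/t\rceil},$$
where $\sigma$ is the gradient noise and $\zeta$ is the dissimilarity of the clients' Hessians. With exact gradients, fixed $\zeta>0$, and $d^{j-1}+\log(1/\rho)\lesssim T\lesssim (d/\log^2(1/\rho))^j$, it has order $\rho^j$. Constants depend on $N$, $\gamma$, the condition number and the order of smoothness, but not on $d$. The lower bounds hold for all adaptive randomized servers, and a protocol that we call ShareFL matches them.

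## 1 INTRODUCTION

In Federated Learning (FL) (McMahan et al., 2017), clients compute updates at a model supplied by the server, so every participant can keep a copy of it. PMD supplies a degraded proxy instead. Existing methods construct proxies by quantization (Zhu et al., 2024), masking (Xu et al., 2025), or Gaussian noise (Kwon & Choi, 2026).

CloakFL (Anonymous, 2027) constructs them from client drift. Its authors prove an $O(1/T)$ rate for strongly convex objectives and test recovery by coalitions of 30% of the participants. Their theorem requires perturbations that shrink with the learning rate, and their evidence for protection is empirical. They suggest that better directions, scaling rules or aggregation methods could improve the trade-off. Deciding how much requires a bound on all these choices at once.

The closest converse we know is that of Hu & Cadambe (2026), for one private multiplication with additive noise and a linear decoder. A federated server is less restricted: it queries unknown functions adaptively and decodes in any way it likes. We determine its minimax error, up to constants, for highly smooth, strongly convex objectives when attackers may output a list of candidates. Our contributions are as follows:

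- **The trade-off for short runs.** When $\log(1/\rho)\lesssim T\lesssim d/\log(1/\rho)$, protection at radius $\rho$ adds $\zeta\rho+\rho^{\lceil N/t\rceil}$ to the minimax error. The first term is forced by a single client and the second by collusion.
- **A staircase for long runs.** With exact gradients and dissimilar Hessians, each further power of $\rho$ in accuracy costs a factor $d$ in rounds, up to logarithms. The proof bounds the metric entropy of the set on which the queries nearly determine the gradient of a random polynomial.
- **A matching protocol.** ShareFL attains both rates. Its guarantee holds against computationally unbounded, passive coalitions that remember every round.

## 2 PRELIMINARIES

### 2.1 Federated Learning

Client $i\in[N]$ holds
$$F_i(w)=\tfrac12\|w\|^2+H_i(w)-\langle b_i,w\rangle,\qquad w\in\mathbb R^d .$$
The server seeks the minimizer $w^\star$ of $F=\frac1N\sum_iF_i$. Bars denote averages over clients. Vectors carry the Euclidean norm and derivatives the operator norm.

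### 2.2 Proxy Model Distribution

In each of $T$ rounds, a *protocol* sends each client a proxy in $\mathbb R^d$ and receives a stochastic gradient at that proxy. It then outputs $\hat w$. The proxies and the output are arbitrary measurable functions of earlier answers and private randomness.

Our lower-bound attacks use only the points at which the attackers evaluated gradients. They therefore also cover partial participation and local SGD, with $E$ local steps counted as $E$ rounds.

### 2.3 Threat Model

A coalition $S$ consists of $t$ clients, where $1\le t<N$, and follows the protocol. It knows all the functions $H_i$ and all noise laws. It also knows its members' vectors $b_i$, proxies and answers. An *attack* maps this view to a list of at most $e^{\gamma d}$ models, for a fixed $\gamma>0$.

The list accounts for side information, such as validation scores, that could select among candidates. An attacker who knows the model up to a few coefficients is counted as having recovered it. Conversely, protection against lists implies protection against a single guess aided by any message of at most $\gamma d$ nats.

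## 3 THEORETICAL ANALYSIS

### 3.1 Problem Formulation

Fix $q\in(0,1)$ and an integer $p\ge1$. Throughout, $c$ and $C$ are positive constants that depend only on $N,q,p,\gamma$.

**Assumption 3.1** (Conditioning and smoothness)**.** *Each $H_i$ is $C^{p+1}$, with $\|\nabla H_i(0)\|\le1$. Everywhere, $\|\nabla^2H_i\|\le q$ and $\|\nabla^aH_i\|\le1$ for $3\le a\le p+1$.*

Thus $F_i$ is $(1-q)$-strongly convex and $(1+q)$-smooth. Every condition number above one arises from some $q$.

**Assumption 3.2** (Hessian dissimilarity, as in Karimireddy et al., 2020)**.** *Everywhere, $\|\nabla^2H_i-\nabla^2H_{i'}\|\le\zeta$ for all $i,i'$.*

**Assumption 3.3** (Gradient noise)**.** *At proxy $x$, client $i$ returns $\nabla F_i(x)+\xi$. The noise $\xi$ is drawn afresh from a law $\nu_{i,x}$ with mean zero and $\mathbb E\|\xi\|^2\le\sigma^2$.*

**Assumption 3.4** (Private linear terms)**.** *The instance $(H,\nu)$ is fixed first. Then $b_1,\dots,b_N$ are drawn independently from $\mathcal N(0,I/d)$.*

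The server knows the numerical parameters, but neither the instance nor the $b_i$. We call a protocol:

- *$\varepsilon$-accurate* if, on every instance, $\|\hat w-w^\star\|\le\varepsilon$ with probability at least $0.9$;
- *$\rho$-protected* if, on every instance and for every choice of one attack per coalition, the probability that some list contains a point within $\rho$ of $w^\star$ is at most $1/2$.

Let $\varepsilon^\star(T,\rho)$ be the infimum of those $\varepsilon$ for which a $T$-round protocol has both properties.

### 3.2 Minimax Results

**Theorem 3.1** (Short runs)**.** *Suppose that Assumptions 3.1 to 3.4 hold with $\sigma,\zeta\in[0,1]$ and $p\ge m:=\lceil N/t\rceil$. If $0<\rho\le c$ and $C\log(1/\rho)\le T\le cd/\log(1/\rho)$, then*
$$c\Big(\frac{\sigma}{\sqrt T}+\zeta\rho+\rho^{m}\Big)\le\varepsilon^\star(T,\rho)\le C\Big(\frac{\sigma}{\sqrt T}+\zeta\rho+\rho^{m}\Big).$$

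**Theorem 3.2** (Long runs)**.** *Suppose that Assumptions 3.1 to 3.4 hold with $\sigma=0$ and $\zeta\in(0,1]$, and let $j\in\{1,\dots,p\}$. If $0<\rho\le c$ and*
$$(d+1)^{j-1}+C\log(1/\rho)\le T\le c\big(d/\log^2(1/\rho)\big)^j,$$
*then, for every $1\le t<N$,*
$$c\,\zeta\rho^j\le\varepsilon^\star(T,\rho)\le C\rho^j .$$

Appendix C proves the lower bounds. Appendix D proves the upper bounds, with recovery probability at most $2^{-d}$.

### 3.3 Comparison with CloakFL

CloakFL's theorem assumes perturbations with a conditionally unbiased average and mean squared norm $O(T^{-2})$ in round $T$. By smoothness, the expected loss of its proxies, averaged over clients, then exceeds the server's by $O(T^{-2})$. The proxies themselves have excess loss $O(1/T)$.

Excess loss is comparable to squared distance from $w^\star$. Take $\sigma=1$ and large $T$ with $T\log T\le cd$. By Theorem 3.1, the largest excess loss that can be imposed on attackers while the server keeps excess loss $O(1/T)$ has order
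$$\min\big\{1/(\zeta^2T),\ T^{-1/\lceil N/t\rceil}\big\}.$$

For constant $\zeta$, no choice of directions, scaling or aggregation improves on the order $1/T$ in the worst case. For $\zeta=0$, a polynomial improvement is possible: with three colluders among ten clients, the optimal order is $T^{-1/4}$.

## 4 SHAREFL

ShareFL locates $w^\star$ coarsely in public and then refines its estimate in secret.

### 4.1 Public Localization

The server runs gradient descent with geometrically decreasing noise. The information released by all steps is then comparable to that released by the last one. Given a repetition count $n$ and a large constant $A\ge1$, set
$$K=\Big\lceil \frac{p\log(1/\rho)}{\log(1/q)}\Big\rceil,\qquad \theta=q^{-1/(2p)},\qquad s=A\Big(\rho+\frac\sigma{\sqrt n}\Big),\qquad R=\frac{80s}{1-\sqrt q}.$$
Stage $r$ uses noise scale $s_r=s\theta^{K-r}$ and $n_r=\lceil n\theta^{-2(K-r)}\rceil$ repetitions.

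### 4.2 Secret Refinement

For short runs, the proxies are real-valued Shamir shares (Shamir, 1979) of the server's iterate. The server aggregates with the signed weights $\lambda_i=(-1)^{i-1}\binom Ni$, which satisfy
$$\sum_{i=1}^N\lambda_if(i)=f(0)\quad\text{for every polynomial $f$ of degree less than }N.\tag{1}$$
Let $\mathrm{Grad}_i(x,n)$ be the mean of $n$ answers of client $i$ at $x$. All vectors $Z$ below are independent $\mathcal N(0,I/d)$ draws.

**Algorithm 1** ShareFL Training Procedure

1. Set $y_0=0$. For $r=1,\dots,K$, set
$$y_r=y_{r-1}-\tfrac1N\textstyle\sum_i\mathrm{Grad}_i(y_{r-1},n_r)+s_rZ_r.$$
Let $y=y_K$, and let $\mathcal B$ be the closed ball of radius $R$ about $y$.
2. Set $a_i=\mathrm{Grad}_i(y,n)$ for each $i$, and set $w_0=y$.
3. For $r=1,\dots,K$, set
$$\begin{aligned}x_{r,i}&=w_{r-1}+s_r\textstyle\sum_{l=1}^ti^lZ_{r,l},\\ g_r&=\bar a+\textstyle\sum_i\lambda_i\big(\mathrm{Grad}_i(x_{r,i},n_r)-a_i\big),\\ w_r&=\mathrm{Proj}_{\mathcal B}(w_{r-1}-g_r).\end{aligned}$$
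4. Return $w_K$.

For long runs with exact gradients, the server performs Step 1 with $n=1$. It then queries all clients on the grid
$$\{y+\eta a:\ a\in\mathbb Z_{\ge0}^d,\ \|a\|_1\le j-1\}$$
for a small fixed $\eta$. It interpolates $\nabla F$ on this grid by a polynomial $P$ of degree at most $j-1$ and returns a minimizer of $\|P\|$ on $\mathcal B$.

## 5 RECOVERY ATTACKS

**Span recovery.** For short runs, a coalition searches the linear span of its proxies. This needs $O(tT\log(1/\rho))$ bits of side information, independently of $d$. To see why it works, cover the clients by $m$ coalitions. If each span misses $\hat w$ by $\rho$, a product of $m$ linear forms vanishes on all proxies and has size $\rho^m$ at $\hat w$. The server cannot detect gradient components of this form.

**Polynomial recovery.** Once $T\ge d$, the span may be all of $\mathbb R^d$. A client then searches the points at which its own queries nearly determine the gradient of a random polynomial of degree $j+1$. Lemma C.5 shows that this set has a small cover until $T$ approaches $d^j$.

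## 6 CONCLUSION

In the setting studied here, the cost of hiding a federated model is governed by Hessian dissimilarity, coalition size, and the number of rounds relative to the dimension. In short runs, a worst-case advantage of more than a constant factor over list recovery requires nearly shared curvature. With dissimilar curvature it requires roughly $d$ rounds.

## REPRODUCIBILITY AND AI USE STATEMENT

This paper was written by an AI system and contains no experiments. Its proofs appear in Appendices C and D and have not been machine-checked.

## A DISCUSSIONS & LIMITATIONS

**Side information.** CloakFL's attackers have no data beyond their own. Our attackers output lists, which makes our upper bounds stronger and our lower bounds weaker than their single-guess versions. We do not claim that an attacker can identify the good candidate unaided, or compute the list efficiently.

**Scope.** The results concern worst-case convex instances and passive clients, so they do not contradict CloakFL's experiments. We have not optimized the dependence on $N$, and the weights $\lambda_i$ grow exponentially with it. The long-run protocol uses exact arithmetic.

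**Remaining cases.** We do not determine the error in the logarithmic windows below $T=d^j$. Long runs with noise or with vanishing $\zeta$ also remain open.

## B RELATED WORK

### B.1 Model Privacy in Optimization

Xu et al. (2021) determine the query cost of hiding a minimizer from an observer of the queries, for one-dimensional and separable objectives. Their adversary makes one guess. Kherani & Mitra (2026) hide a federated model from an uplink eavesdropper. Our attackers are the gradient oracles themselves, and our objectives are high-dimensional and non-separable.

### B.2 Secret Sharing

Evaluating a function along a random curve goes back to Beaver & Feigenbaum (1990). Soleymani et al. (2020) use analog shares for learning, and Woodruff & Yekhanin (2005) trade derivative information for polynomial degree in private retrieval.

The threshold $N>kt$ for multiplying $k$ shared secrets is known to be necessary (Barkol et al., 2010). Hu & Cadambe (2026) obtain the exponent $\lceil N/t\rceil$ for a differentially private product of that many scalars. Theorem 3.1 establishes this exponent for adaptive optimization of an unknown function, with arbitrary encoding and decoding. It also shows that Hessian dissimilarity reduces the exponent to one.

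### B.3 Polynomial Closures and Shattering

Nie & Wang (2014) bound the size of finite-degree Zariski closures over finite fields. Moran & Rashtchian (2015) relate Hilbert functions to shattering. Lemma C.5 is an approximate, Euclidean counterpart for gradient observations. The counting in Lemma C.4 adapts arguments of Alon et al. (1997) and Mendelson & Vershynin (2003).

## C PROOF OF THE LOWER BOUNDS

### C.1 Additional Notation

Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. Put $\tilde x=(x,1)$ and $R_0=1+11/(1-q)$. For a degree $k\ge1$ and a finite set $Q\subset\mathbb R^d$, define
$$D_xe=\sum_{l=0}^k\tilde x^{\otimes l}\otimes e\otimes\tilde x^{\otimes(k-l)},\qquad U_k(Q)=\operatorname{span}\{D_xe:x\in Q,\ e\in\mathbb R^{d+1}\}.$$
The polynomial $\langle G,\tilde x^{\otimes(k+1)}\rangle$ has directional derivatives $\langle G,D_xe\rangle$ and value $\langle G,D_x\tilde x\rangle/(k+1)$. Hence the projection of the tensor $G$ on $U_k(Q)$ determines its values and gradients on $Q$.

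Using the entrywise Euclidean distance on tensors, define the residual
$$\operatorname{Res}_k(w;Q)^2=\frac1d\sum_{a=1}^d\operatorname{dist}\big(D_we_a,U_k(Q)\big)^2 .$$
It does not depend on the orthonormal basis $(e_a)$ of $\mathbb R^d$. We write $P_W$ for orthogonal projection on $W$.

### C.2 Key Lemmas

**Lemma C.1** (Small balls)**.** *If $Y$ is Gaussian with any mean and with covariance $\Sigma$ of trace $\tau^2$, then $\Pr(\|Y\|<\tau/100)\le0.02$.*

*Proof.* Assume $\tau>0$. For $\lambda>0$,
$$\mathbb Ee^{-\lambda\|Y\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}\le(2\lambda\tau^2)^{-1/2}.$$
Markov's inequality with $\lambda=5000/\tau^2$ bounds the probability by $\sqrt e/100$. □

**Lemma C.2** (Accuracy forces a small residual)**.** *Let $\emptyset\ne \mathcal I\subset[N]$, $1\le k\le p$ and $\alpha\in(0,1]$, with $\alpha\le\zeta$ unless $\mathcal I=[N]$. There is a random choice of $H_1,\dots,H_N$, with exact gradients, such that every $\varepsilon$-accurate protocol with $\varepsilon\le1$ satisfies the following with probability at least $3/4$. Assumptions 3.1 and 3.2 hold, and*
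$$\|\hat w-w^\star\|\le\varepsilon,\qquad\|\hat w\|\le R_0,\qquad\operatorname{Res}_k(\hat w;Q)\le C\varepsilon/\alpha,$$
*where $Q$ is the set of proxies sent to $\mathcal I$.*

*Proof.* Let $G\in(\mathbb R^{d+1})^{\otimes(k+1)}$ have independent standard normal entries. Fix a smooth function $\chi$ equal to $1$ on $[0,2R_0^2]$ and to $0$ beyond $4R_0^2$. Set $H_i=0$ for $i\notin\mathcal I$, and
$$H_i(x)=\alpha c_1d^{-1/2}\chi(\|x\|^2)\langle G,\tilde x^{\otimes(k+1)}\rangle\qquad(i\in\mathcal I).$$

The unit sphere has a $\frac1{2k+2}$-net of size at most $(4k+5)^{d+1}$. The operator norm of $G$ is at most twice its maximum on tuples from this net. By a union bound it is at most $C\sqrt d$ with probability $0.99$. On this event, the product rule bounds all derivatives of $H_i$ up to order $p+1$ by $C\alpha c_1$. Both assumptions follow for a small constant $c_1$.

We next use Gaussian conditioning, as in Bolthausen (2014). Fix the $b_i$ and the server's randomness. After each round, reveal the projection of $G$ on $U_k(Q')$, where $Q'$ contains the proxies sent to $\mathcal I$ so far. This determines all answers so far, and hence the next proxies. Each round thus reveals a projection on a subspace that is already determined. By induction, the unrevealed component of $G$ is conditionally standard Gaussian on $U_k(Q')^\perp$.

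At the end, $\hat w$ is determined. If $\|\hat w\|\le R_0$, then $\nabla F(\hat w)$ is conditionally Gaussian, and its covariance has trace $\tau^2$ with
$$\tau=\alpha c_1\frac{|\mathcal I|}N\operatorname{Res}_k(\hat w;Q).$$
By Lemma C.1, the event $\{\|\hat w\|\le R_0,\ \|\nabla F(\hat w)\|<\tau/100\}$ has probability at most $0.02$.

Outside an event of probability $0.01+0.1+0.01$, the assumptions hold, $\|\hat w-w^\star\|\le\varepsilon$, and $\|\bar b\|\le10$. Then $\|w^\star\|\le\|\nabla F(0)\|/(1-q)\le R_0-1$ and $\|\nabla F(\hat w)\|\le2\varepsilon$. So with probability at least $0.86$ we also have $\tau\le200\varepsilon$. □

**Lemma C.3** (Product bound)**.** *If $Q=Q_1\cup\dots\cup Q_k$ and $|Q|+1\le d/2$, then*
$$\operatorname{Res}_k(w;Q)\ge2^{-1/2}\prod_{l=1}^k\operatorname{dist}(w,\operatorname{span}Q_l).$$

*Proof.* Choose unit vectors $u_l\in\mathbb R^d$ orthogonal to $Q_l$ with $\langle u_l,w\rangle=\operatorname{dist}(w,\operatorname{span}Q_l)$. Let $W$ be the orthogonal complement of $Q\cup\{w\}$ in $\mathbb R^d$, so that $\dim W\ge d/2$. The map $\mathcal L=u_1^\top\otimes\dots\otimes u_k^\top\otimes P_W$ has norm one.

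For $x\in Q\cup\{w\}$ we have $P_W\tilde x=0$, and therefore
$$\mathcal LD_xe=\Big(\prod_l\langle u_l,x\rangle\Big)P_We.$$
Thus $\mathcal L$ vanishes on $U_k(Q)$, and $\operatorname{dist}(D_we,U_k(Q))\ge\|\mathcal LD_we\|$. Sum the squares over an orthonormal basis of $W$. □

The next two lemmas are needed only for Theorem 3.2. We use Kashin's theorem (1977): there is an absolute $\kappa\in(0,1]$ such that, for every $d$, some linear isometry $\Gamma:\mathbb R^d\to\mathbb R^{2d}$ satisfies $\|\Gamma z\|_1\ge\kappa\sqrt{2d}\,\|z\|$ for all $z$.

**Lemma C.4** (Large packings project onto approximate cubes)**.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $1\le h\le d$ be an integer. Let $X$ lie in a ball of radius $2s$, have pairwise distances at least $s$, and satisfy $\log|X|>C_\eta\sqrt{hd}$. Then there is an affine $\psi:\mathbb R^d\to\mathbb R^h$, with Lipschitz constant at most $C\sqrt d/s$, such that every point of $\{\pm1\}^h$ is within $\ell_\infty$-distance $\eta$ of $\psi(X)$.*

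*Proof.* Let $x_0$ be the centre of the ball, and put $\phi(x)=\sqrt{2d}\,\Gamma(x-x_0)/s$. Consider distinct $x,x'\in X$. By Kashin's bound and the Paley–Zygmund inequality, $|\phi_i(x)-\phi_i(x')|\ge\kappa/2$ for at least a $\kappa^2/4$ fraction of the coordinates. The mean of $\phi_i(x)^2$ over $i$ is at most $4$, so $|\phi_i(x)|>8/\kappa$ for at most a $\kappa^2/16$ fraction. The same holds for $x'$.

Round all coordinates to the nearest multiple of $\eta\kappa/4$. Let $\mathcal P$ be the set of pairs $a<a'$ of such multiples in $[-9/\kappa,9/\kappa]$ with $a'-a\ge\kappa/4$. Its size $M$ depends only on $\eta$. The rounded values of $x$ and $x'$ form a pair in $\mathcal P$ on at least a $\kappa^2/8$ fraction of the coordinates.

A *box* is a set of coordinates together with a pair from $\mathcal P$ for each of them. A set $Y\subset X$ *fills* a box if every selection of one value from each pair occurs as the rounded coordinates of a point of $Y$. Let $f(Y)$ count the filled boxes, including the empty box. Put $\beta=\kappa^2/(24M)$ and $\omega=\log2/\log(1/\beta)$. We show by induction that $f(Y)\ge|Y|^\omega$ for nonempty $Y$.

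This is clear for $|Y|=1$. Otherwise, form at least $|Y|/3$ disjoint couples in $Y$. By pigeonhole, some coordinate $i$ and some $(a,a')\in\mathcal P$ occur for at least $\beta|Y|$ couples. The subsets $Y_a,Y_{a'}$ with these rounded $i$-th coordinates are disjoint, and each has size at least $\beta|Y|$. Neither fills a box that uses coordinate $i$. A box filled by either is filled by $Y$. A box filled by both yields a further box filled by $Y$, obtained by adding $(a,a')$ at $i$. Hence
$$f(Y)\ge f(Y_a)+f(Y_{a'})\ge2(\beta|Y|)^\omega=|Y|^\omega .$$

If $X$ fills no box with $h$ coordinates, it fills no larger one, and
$$|X|^\omega\le\sum_{l<h}\binom{2d}lM^l\le(2eMd/h)^h\le\exp\sqrt{2eMhd},$$
using $\log x\le\sqrt x$. This is impossible for $C_\eta=\sqrt{2eM}/\omega$. So $X$ fills a box with $h$ pairs $(a_i,a_i')$. On its coordinates, take $\psi_i=(2\phi_i-a_i-a_i')/(a_i'-a_i)$. The rounding error in $\psi_i$ is at most $\eta$, and $\psi$ is $(8/\kappa)\sqrt{2d}/s$-Lipschitz. □

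**Lemma C.5** (Entropy of the small-residual set)**.** *Let $1\le j\le p$, $\rho\le c$, and $1\le|Q|\le T\le c(d/\log^2(1/\rho))^j$. For a constant $c_2>0$, the set*
$$V=\{w:\|w\|\le R_0,\ \operatorname{Res}_j(w;Q)\le c_2\rho^j\}$$
*is covered by at most $e^{\gamma d}$ balls of radius $\rho/2$.*

*Proof. Step 1: a cube contains a point of large residual.* Let $s\le R_0$ and $j(8T)^{1/j}\le h\le d/2$. Suppose that a set $X$ of points of norm at most $R_0$ has a map $\psi$ as in Lemma C.4, with $\eta=1/(6j)$. We claim that
$$\max_{x\in X}\operatorname{Res}_j(x;Q)^2\ge c_3(hs^2/d)^j\tag{2}$$
for a constant $c_3>0$.

For $v\in\{\pm1\}^h$, choose $x_v\in X$ with $\|\psi(x_v)-v\|_\infty\le\eta$. Write $\psi(x)=\Psi\tilde x$ with $\Psi$ linear. Since $\|\psi(0)\|\le2\sqrt h+CR_0\sqrt d/s$, we have $\|\Psi\|\le C\sqrt d/s$. The space $W=\mathbb R^d\cap\ker\Psi$ has dimension $d'\ge d/2$.

Let $\Pi$ keep the entries of a tensor in $(\mathbb R^h)^{\otimes j}$ whose indices strictly increase. There are $J=\binom hj\ge(h/j)^j\ge8T$ such entries. Put $\mathcal L=(\Pi\Psi^{\otimes j})\otimes P_W$ and $U'=\mathcal LU_j(Q)$. Then
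$$\|\mathcal L\|\le(C\sqrt d/s)^j,\qquad\dim U'\le(d+1)T\le Jd'/2,$$
and $\mathcal LD_xe=\Pi\psi(x)^{\otimes j}\otimes e$ for $e\in W$.

Let $v$ be uniform, and let $(e_a)$ be an orthonormal basis of $W$. Distinct multilinear monomials in $v$ are orthonormal, so
$$\mathbb E\sum_a\operatorname{dist}(\Pi v^{\otimes j}\otimes e_a,U')^2=Jd'-\dim U'\ge Jd'/2 .$$
Each entry of $\Pi\psi(x_v)^{\otimes j}-\Pi v^{\otimes j}$ has magnitude at most $(1+\eta)^j-1\le1/5$. The triangle inequality in $L^2$ gives
$$\mathbb E\sum_a\operatorname{dist}(\mathcal LD_{x_v}e_a,U')^2\ge(2^{-1/2}-1/5)^2Jd'\ge Jd/8 .$$
The left side is at most $d\|\mathcal L\|^2\max_{x\in X}\operatorname{Res}_j(x;Q)^2$. This proves (2).

*Step 2: cover one scale at a time.* Let $\rho_l=2^{l-1}\rho$, and let $L\le C\log(1/\rho)$ be the least index with $\rho_L\ge R_0$. For a small constant $\beta$ and $0\le l<L$, put
$$h_l=\big\lceil j(8T)^{1/j}+\beta4^{-l}d\big\rceil .$$
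For small $\beta$ and $c$ we have $h_l\le d/2$. Also $h_l\rho_l^2/d\ge\beta\rho^2/4$.

Choose $c_2$ with $c_2^2<c_3(\beta/4)^j$. By (2) and Lemma C.4, every $\rho_l$-separated subset of $V$ inside a ball of radius $\rho_{l+1}$ has at most $e^{C\sqrt{h_ld}}$ points. A maximal such subset covers that part of $V$ at radius $\rho_l$.

Start from one ball of radius $\rho_L$ and refine down to $\rho_0=\rho/2$. The logarithm of the number of balls is at most
$$C\sum_{l<L}\sqrt{h_ld}\le C\big(LT^{1/(2j)}\sqrt d+\sqrt\beta\,d\big).$$
This is at most $\gamma d$ when $\beta$ and $c$ are small enough. □

### C.3 Completing the Lower Bounds

Consider a protocol that is $\varepsilon$-accurate and $\rho$-protected.

**Noise term.** For $\sigma>0$, take $H_i=0$ and noise $\mathcal N(0,\sigma^2I/d)$. The answers amount to $T$ independent Gaussian observations of each $b_i$. The posterior of $w^\star=\bar b$ is Gaussian, with covariance trace $\sigma^2/(N(\sigma^2+T))\ge\sigma^2/(2NT)$. Lemma C.1 gives $\varepsilon\ge c\sigma/\sqrt T$.

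For the remaining terms we may assume $\varepsilon\le\rho/4$. No family of attacks can succeed throughout the event of Lemma C.2. Otherwise, averaging over $G$ would give a fixed valid instance on which it succeeds with probability at least $3/4$.

**Theorem 3.1.** Each coalition lists a $\rho/2$-net of the ball of radius $R_0$ in the span of its proxies. The list has at most $(1+4R_0/\rho)^{tT}\le e^{\gamma d}$ points. On the event of Lemma C.2, this attack succeeds if $\hat w$ is within $\rho/4$ of the span. Lemma C.3 applies because $NT+1\le d/2$.

- If $\zeta>0$, take $\mathcal I=\{1\}$, $k=1$ and $\alpha=\zeta$. Lemmas C.2 and C.3 place $\hat w$ within $C\varepsilon/\zeta$ of the span of client 1's proxies. Hence $C\varepsilon/\zeta>\rho/4$.
- Take $\mathcal I=[N]$, $k=m$ and $\alpha=1$, and cover $[N]$ by $m$ coalitions. The same lemmas place $\hat w$ within $(C\varepsilon)^{1/m}$ of one of their spans. Hence $C\varepsilon>(\rho/4)^m$.

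Together with the noise term, these give the lower bound.

**Theorem 3.2.** Take $\mathcal I=\{1\}$, $k=j$ and $\alpha=\zeta$. Client 1 knows $Q$ and lists the centres given by Lemma C.5. If $C\varepsilon/\zeta\le c_2\rho^j$, then $\hat w\in V$ on the event of Lemma C.2, and some centre is within $3\rho/4$ of $w^\star$. Hence $\varepsilon\ge c\zeta\rho^j$. □

## D PROOF OF THE UPPER BOUNDS

### D.1 Accuracy

The map $w\mapsto w-\nabla F(w)=\bar b-\nabla\bar H(w)$ is a $q$-contraction with fixed point $w^\star$. Also $\mathbb E\|w^\star\|\le2/(1-q)$, $q^K\le\rho^p\le s$, and $q\theta\le q\theta^p=\sqrt q$. Step 1 therefore gives
$$\mathbb E\|y-w^\star\|\le\frac{2q^K}{1-q}+\sum_{r=1}^K(q\theta)^{K-r}\Big(s+\frac\sigma{\sqrt n}\Big)\le\frac{4s}{1-\sqrt q}=\frac R{20}.$$
Thus $w^\star\in\mathcal B$ with probability at least $0.95$.

**Short runs.** Take $n=\lfloor(1-\theta^{-2})T/6\rfloor\ge cT$. The algorithm uses at most $2K+3n/(1-\theta^{-2})\le T$ rounds.

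Let $e_r=g_r-\nabla F(w_{r-1})$. Since $\sum_i\lambda_i=1$, this error equals
$$\Big[\sum_i\lambda_i\nabla F(x_{r,i})-\nabla F(w_{r-1})\Big]+\sum_i\lambda_i\big[\nabla(F_i-F)(x_{r,i})-\nabla(F_i-F)(y)\big]$$
plus noise of expected norm at most $C\sigma/\sqrt{n_r}$.

Expand $\nabla F$ to degree $m-1$ at $w_{r-1}$. Evaluated at $x_{r,i}$, the Taylor polynomial has degree at most $(m-1)t<N$ in $i$. By (1), only the Taylor remainders survive in the first bracket, so its norm is at most $C\sum_i\|x_{r,i}-w_{r-1}\|^m$. By Assumption 3.2, the second term has norm at most $C\zeta\sum_i\|x_{r,i}-y\|$. Since $w_{r-1}\in\mathcal B$,
$$\mathbb E\|e_r\|\le C\theta^{p(K-r)}\big(s^m+\zeta s+\sigma/\sqrt n\big).$$

When $w^\star\in\mathcal B$, projection does not increase the distance to $w^\star$, so
$$\|w_K-w^\star\|\le q^KR+\sum_{r=1}^Kq^{K-r}\|e_r\|.$$
By Markov's inequality, the sum is at most $C(s^m+\zeta s+\sigma/\sqrt n)$ with probability $0.95$. Now use $q^K\le\rho^m$, $\sigma/\sqrt n\le1$, and the constant $A$ fixed in Section D.2. The error is at most $C(\sigma/\sqrt T+\zeta\rho+\rho^m)$ with probability $0.9$.

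**Long runs.** The grid has $\binom{d+j-1}{j-1}\le(d+1)^{j-1}$ points, so the round budget is met. Interpolation of degree at most $j-1$ on this grid exists and is unique.

The remainder after the degree-$(j-1)$ Taylor expansion of $\nabla F$ at $y$ has norm at most $2\|x-y\|^j$. Write the interpolant of this remainder in the Lagrange basis. For $\eta\le R$, its norm on $\mathcal B$ is at most $C_{d,j}\eta^j(R/\eta)^{j-1}$, where $C_{d,j}\ge1$ depends only on $d$ and $j$.

Taking $\eta=R/C_{d,j}$ gives $\|P-\nabla F\|\le3R^j$ on $\mathcal B$. If $w^\star\in\mathcal B$, then $\|P(\hat w)\|\le\|P(w^\star)\|\le3R^j$. Therefore $\|\hat w-w^\star\|\le6R^j/(1-q)\le C\rho^j$.

### D.2 Protection

Constants in this subsection do not depend on $A$. Fix an instance, a coalition $S$ and an attack.

**Public phase.** Let $\mathcal G$ be generated by $(b_i)_{i\in S}$, the points $y_1,\dots,y_K$, and all gradient noise in Step 1. It contains the coalition's view of that step. With $\bar\xi_r$ denoting the averaged noise,
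$$y_r+\nabla\bar H(y_{r-1})+\bar\xi_r=\bar b+s_rZ_r .$$
The noise laws depend only on the client and the proxy. Hence, given $\mathcal G$, the vector $\bar b$ is Gaussian with covariance $\tau^2I/d$, where
$$\tau^{-2}=\frac{N^2}{N-t}+\sum_rs_r^{-2}\le N^2+\frac C{s^2}.$$

The map $w\mapsto w+\nabla\bar H(w)$ is 2-Lipschitz and sends $w^\star$ to $\bar b$. A ball of radius $2\rho$ has volume at most $(2\pi e/d)^{d/2}(2\rho)^d$. The posterior density is at most $(d/(2\pi\tau^2))^{d/2}$. For every $z$, it follows that
$$\Pr(\|w^\star-z\|\le\rho\mid\mathcal G)\le(4\rho/\tau)^d\le\delta^d,\qquad\delta:=4(N\rho+C/A).\tag{3}$$
In the long-run protocol the entire view is $\mathcal G$-measurable, so the attack succeeds with probability at most $(e^\gamma\delta)^d$.

**Shared phase.** We use a second-moment change of measure, as in Rényi differential privacy (Mironov, 2017). The matrix $(i^l)_{i\in S,\,1\le l\le t}$ is invertible. So there is $u\in\mathbb R^t$ with $\|u\|\le C$ and $\sum_lu_li^l=1$ for all $i\in S$. Put
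$$Z'_{r,l}=Z_{r,l}+u_l(w_{r-1}-y)/s_r .$$
Then $x_{r,i}=y+s_r\sum_li^lZ'_{r,l}$ for $i\in S$.

Let $\mathbb P$ be the law of the protocol. Let $\mathbb P'$ be the law obtained by drawing the $Z'_{r,l}$ as fresh $\mathcal N(0,I/d)$ vectors, with all other conditional laws unchanged. Under $\mathbb P'$, the coalition's view is independent of $\bar b$ given $\mathcal G$. By (3), $\mathbb P'(\text{success})\le(e^\gamma\delta)^d$.

Under $\mathbb P$, given the past, $(Z'_{r,l})_{l\le t}$ is Gaussian with covariance $I/d$ and a mean $\mu_r$ of norm at most $\|u\|R/s_r$. The corresponding likelihood ratio has conditional second moment $e^{d\|\mu_r\|^2}$ under $\mathbb P'$. Iterating over the stages,
$$\mathbb E'\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^2\le\exp\Big(d\|u\|^2R^2\sum_rs_r^{-2}\Big)\le e^{Cd}.$$
By Cauchy–Schwarz, $\mathbb P(\text{success})\le(e^{C+\gamma}\delta)^{d/2}$.

Choose $A$ large and the upper bound on $\rho$ small, so that $e^{C+\gamma}\delta\le4^{-(N+1)}$. In either protocol, each coalition then succeeds with probability at most $2^{-(N+1)d}$. A union bound over at most $2^N$ coalitions gives $2^{-d}$. This completes the proofs of Theorems 3.1 and 3.2. □
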